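# A Short Proof of the Optimal Tube Width Theorem for Monomial SV Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Shilton, Lai and Palaniswami on the optimal tube width $\epsilon$ in monomial Support Vector regression (SVR). For a cost of order $q$ and polynomial noise of degree $p$, the theorem says that the asymptotically optimal width is zero if $p=q$ and positive if $p>q$. We regard the efficiency as a measure of how well the derivative of the cost approximates the score function of the noise. We then show that, if $p>q$, a narrow tube brings the approximation closer pointwise. The argument treats all $q$ together, uses no special functions and does not differentiate the efficiency. It also gives an explicit range of widths which are better than zero. Finally, the same framework shows that the optimal width is zero if $p<q$, as those authors conjectured.

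## I. Introduction

Support Vector regressors fit a function to noisy data using a cost which ignores errors smaller than a tube width $\epsilon$. Smola, Murata, Schölkopf and Müller [1] proposed choosing $\epsilon$ to maximise the asymptotic efficiency of the associated location estimator. The same criterion is used to choose $\nu$ in the $\nu$-SVR method [2].

Shilton, Lai and Palaniswami [3] extended this analysis to monomial SVR, in which the $\epsilon$-insensitive cost is raised to a power $q$. Their main theorem ([3], theorem 10, with the boundary case in theorem 9) concerns polynomial noise of degree $p$. It states that the optimal width is positive when $p>q$ and zero when $p=q$. For $p<q$ they showed that zero is a local optimum, and conjectured that it is global ([3], conjecture 11).

The proof for $p>q$ in [3] is the only one known to us. It differentiates a quotient built from incomplete gamma functions, with separate formulae for $q=1$, $q=2$ and $q\ge3$. The sign of the derivative at zero is found for $q\geq3$ from a beta function inequality, which rests on the monotonicity of the digamma function. The case $q=2$ is then reached by letting $q$ vary continuously and evaluating a limit with Euler's product.

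We replace this calculation with an integration by parts, a change of units and one pointwise inequality. Two ideas used below are classical. The first is that the efficiency of a location estimator is a squared correlation with the score function (see [4] for an exposition of the role of the score). The second, which we use for $p\le q$, is the sign argument behind Chebyshev's inequality for monotone functions [5]. To our knowledge, the pointwise comparison for $p>q$ and the proof of the conjecture are new.

Section II recalls the setting. In section III we rewrite the efficiency and state the theorems, which are proved in appendix I. The proofs take nothing from [3] except the definition of the efficiency.

## II. Monomial $\epsilon$-SV Regression

Given training pairs $(\mathbf{x}_i,z_i)$, $1\le i\le N$, and an order $q\in\mathbb{Z}^+$, the monomial $\epsilon$-SVR of [3] chooses $g(\mathbf{x})=\mathbf{w}^T\boldsymbol{\varphi}(\mathbf{x})+b$ to minimise:

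$$\tfrac12\mathbf{w}^T\mathbf{w}+\frac{C}{qN}\sum_{i=1}^N\max\left(|g(\mathbf{x}_i)-z_i|-\epsilon,\,0\right)^q$$

As in [1] and [3], the choice of $\epsilon$ is studied in an idealised model where $g(\mathbf{x})=b$ is an unregularised location estimate and $N\to\infty$. These are the "usual assumptions" of [3]. If the noise has standard deviation $\sigma>0$, the efficiency in this model is a function of $\omega=\epsilon/\sigma$. An optimal width is $\epsilon_{\rm opt}=\sigma\omega_{\rm opt}$, where $\omega_{\rm opt}$ maximises the efficiency over $\omega\ge0$.

## III. Performance in the Presence of Polynomial Noise

Polynomial noise of degree $p\in\mathbb{Z}^+$, scaled to unit variance, has density proportional to $f(|t|)$, where $f(t)=e^{-ct^p}$. The value of the constant will not matter, so we allow any $c>0$. The efficiency is defined by:

$$e_{p,q}(\omega)=\frac{Q(\omega)^2}{I\,G(\omega)}\tag{1}$$

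where:

$$\begin{aligned}
I&=\int_0^\infty\left(\frac{f'(t)}{f(t)}\right)^2f(t)\,dt\\
G(\omega)&=\int_\omega^\infty(t-\omega)^{2q-2}f(t)\,dt\\
Q(\omega)&=\begin{cases}f(\omega)&\text{if }q=1\\[2pt] (q-1)\int_\omega^\infty(t-\omega)^{q-2}f(t)\,dt&\text{if }q\ge2\end{cases}
\end{aligned}$$

This is equation (13) of [3] with the normalising constants cancelled. Inserting the value $I=pc^{1/p}\Gamma(2-1/p)$, which we shall not need, gives equation (24) of [3], the form to which the original theorems refer.

### A. Efficiency as Quality of Approximation

For functions on $(0,\infty)$ write $\langle g,h\rangle=\int_0^\infty g(t)h(t)f(t)\,dt$ and $\|g\|^2=\langle g,g\rangle$. Define:

$$s(t)=t^{p-1},\qquad \psi_\omega(t)=\begin{cases}(t-\omega)^{q-1}&\text{if }t>\omega\\0&\text{if }t\le\omega\end{cases}$$

Thus $\psi_\omega$ is the derivative of the cost, and $s$ is proportional to the score function, since $-f'/f=cp\,s$.

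Clearly $I=(cp)^2\|s\|^2$ and $G(\omega)=\|\psi_\omega\|^2$. Integrating directly if $q=1$, and by parts if $q\ge2$:

$$Q(\omega)=-\int_\omega^\infty(t-\omega)^{q-1}f'(t)\,dt=cp\,\langle s,\psi_\omega\rangle$$

Consequently:

$$e_{p,q}(\omega)=\frac{\langle s,\psi_\omega\rangle^2}{\|s\|^2\|\psi_\omega\|^2}=1-\min_{\lambda\in\mathbb{R}}\frac{\|s-\lambda\psi_\omega\|^2}{\|s\|^2}\tag{2}$$

where the minimum is attained at $\lambda=\langle s,\psi_\omega\rangle/\|\psi_\omega\|^2$. So the best width is the one for which a multiple of $\psi_\omega$ comes closest to $s$.

An optimal width always exists. Indeed, $e_{p,q}$ is positive and continuous by (1). As $\psi_\omega$ vanishes on $(0,\omega]$, the Cauchy–Schwarz inequality gives $e_{p,q}(\omega)\le\|s\|^{-2}\int_\omega^\infty s^2f\,dt$, which tends to $0$ as $\omega\to\infty$.

### B. Asymptotically Optimal Selection of $\epsilon$

Let $\tau=1$ if $p=q$, and otherwise define $\tau>0$ by:

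$$\tau^{p-q}=\frac{\langle s,\psi_0\rangle}{\|\psi_0\|^2}\tag{3}$$

This is the point at which $s$ meets the multiple of $\psi_0$ which best approximates it. For all $p,q\in\mathbb{Z}^+$ we have the following theorems:

*Theorem 1:* ([3], theorem 9) If $p=q$ then $e_{p,q}(\omega)<e_{p,q}(0)=1$ for all $\omega>0$. Hence $\epsilon_{\rm opt}=0$.

*Theorem 2:* ([3], theorem 10, with an explicit range) If $p>q$ then $e_{p,q}(\omega)>e_{p,q}(0)$ for all $0<\omega\le\frac{\tau}{2q}$. Hence every optimal width $\epsilon_{\rm opt}$ is positive.

*Theorem 3:* ([3], conjecture 11) If $p<q$ then $e_{p,q}(\omega)<e_{p,q}(0)$ for all $\omega>0$. Hence $\epsilon_{\rm opt}=0$.

The proofs are given in appendix I. Note that $q=2$, $\epsilon=0$ is the least-squares cost. It follows that, in this model, an optimally tuned quadric ($q=2$) SVR is strictly more efficient than least-squares SVR if and only if $p>2$.

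## IV. Conclusion

We have shown that, for a monomial cost of order $q$ and polynomial noise of degree $p$, the asymptotically optimal tube width is positive exactly when $p>q$. This recovers the theorem of [3] and settles the accompanying conjecture. Both directions have the same explanation. A tube reduces the influence of small errors relative to large ones, and this helps precisely when the score $t^{p-1}$ grows faster than the cost derivative $t^{q-1}$.

## Appendix I: Proofs of Theorems

We first choose convenient units. Under the substitution $t=\tau x$ all powers of $\tau$ in (2) cancel, so the efficiency is unchanged when $(c,\omega)$ is replaced by $(c\tau^p,\omega/\tau)$. The same replacement divides the right side of (3) by $\tau^{p-q}$. We may therefore assume that $\tau=1$, that is:

$$\langle s-\psi_0,\psi_0\rangle=0\tag{4}$$

(If $p=q$ this holds because $s=\psi_0$.) For $\omega=0$ the minimum in (2) is now attained at $\lambda=1$, so:

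$$e_{p,q}(0)=\frac{\|\psi_0\|^2}{\|s\|^2}=1-\frac{\|s-\psi_0\|^2}{\|s\|^2}\tag{5}$$

For a given $\omega>0$, both proofs use the non-negative, non-decreasing function:

$$u(t)=\frac{\psi_\omega(t)}{\psi_0(t)}=\begin{cases}(1-\omega/t)^{q-1}&\text{if }t>\omega\\0&\text{if }t\le\omega\end{cases}$$

*Proof of theorems 1 and 3:* Let $p\le q$ and $\omega>0$. The function $s-\psi_0=t^{p-1}-t^{q-1}$ is non-negative for $t\le1$ and non-positive for $t\ge1$. Hence $(s-\psi_0)(u-u(1))\le0$ everywhere, and by (4):

$$\langle s-\psi_0,\psi_\omega\rangle=\big\langle s-\psi_0,\,(u-u(1))\,\psi_0\big\rangle\le0$$

Therefore:

$$0<\langle s,\psi_\omega\rangle\le\langle\psi_0,\psi_\omega\rangle<\|\psi_0\|\,\|\psi_\omega\|$$

The last step is the Cauchy–Schwarz inequality, which is strict because $\psi_\omega$ vanishes on $(0,\omega)$ and $\psi_0$ does not. By (2) and (5), $e_{p,q}(\omega)<\|\psi_0\|^2/\|s\|^2=e_{p,q}(0)$. If $p=q$ then $s=\psi_0$, so $e_{p,q}(0)=1$. ∎

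*Proof of theorem 2:* Let $p>q$ and $0<\omega\le\frac1{2q}$. By Bernoulli's inequality, $u(1)=(1-\omega)^{q-1}\ge1-(q-1)\omega\ge\frac12$. Put:

$$v(t)=t^{p-q},\qquad w(t)=\frac{u(t)}{u(1)}$$

so that $v\psi_0=s$, while $w\psi_0$ is a multiple of $\psi_\omega$. We show that $w$ is everywhere at least as close to $v$ as the constant $1$ is.

First, for all $t>0$:

$$|w(t)-1|\le2|t-1|\le2|v(t)-1|\tag{6}$$

The second inequality holds because $p-q\ge1$. The first is clear for $t\le\frac12$, where $0\le w\le1$. For $t>\frac12$ we have $t>\omega$. As $y^{q-1}$ has slope at most $q-1$ on $[0,1]$, and $u(1)\geq\frac12$, it follows that:

$$|w(t)-1|\le2\,|u(t)-u(1)|\le2(q-1)\,\omega\,\frac{|t-1|}{t}\le2|t-1|$$

Next, $v$ and $w$ are non-decreasing and equal to $1$ at $t=1$, so $(v-1)(w-1)\ge0$. Using (6):

$$(v-1)^2-(v-w)^2=|w-1|\,\big(2|v-1|-|w-1|\big)\ge0$$

This inequality is strict on $(0,\omega)$, where $w=0$ and $v<\frac12$. Multiplying by $\psi_0^2f$ and integrating gives:

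$$\|s-w\psi_0\|^2<\|s-\psi_0\|^2$$

As $w\psi_0$ is a multiple of $\psi_\omega$, (2) and (5) give $e_{p,q}(\omega)>e_{p,q}(0)$. ∎
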